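# Minimax Bandit Regret for Online Markov Decision Processes with Continuous States and Actions

Claude

*Autonomous unpublished manuscript*

We study online Markov decision processes (MDPs) with changing rewards, general state and action spaces, and a parametric policy class. The agent follows one trajectory and sees only the rewards it earns. Suppose that the policies mix in time $\tau$ and are $\Lambda$-Lipschitz in total variation. When the expected average reward is concave in the parameter, we prove that the minimax regret in fixed dimension is $\min\{\tau\sqrt{\Lambda T},\ \tau^{1/3}T^{2/3}\}$ up to logarithmic factors. The upper bound needs no transition model, no stationary distribution, no gradient, and no lower bound on any density, and the transitions may change over time. The lower bound holds even when the transitions are fixed and known. Without concavity, we prove that the minimax regret exponent for $N$ parameters is $\max\{2/3,\ N/(N+1)\}$. Both upper bounds rest on a model-free way of timing a policy switch so that its effect is cancelled by that of the reverse switch.

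## 1 Introduction

In an online Markov decision process (MDP), the reward function changes arbitrarily over time, and an agent competes with the best fixed policy. Under bandit feedback, the agent faces two conflicting demands:

- It must change its policy often, since otherwise it cannot tell a better policy from a drift in the rewards.
- It should change its policy rarely, since each change disturbs the state distribution.

For finite mixing MDPs with known transitions, regret $O(\sqrt T)$ is possible with full information (Even-Dar, Kakade, & Mansour, 2009). Neu, György, Szepesvári, and Antos (2014) obtained $\tilde O(\sqrt T)$ with bandit feedback when all stationary probabilities are bounded away from zero. Abbasi-Yadkori, Bartlett, Kanade, Seldin, and Szepesvári (2013) allowed general policy classes and changing transitions, but with full information. The bandit problem with unknown transitions is now well understood for finite episodic MDPs (Li & Tsuchiya, 2026), where resets remove the conflict above.

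Ma, Zhao, Hatano, and Sugiyama (2016) introduced a model for continuous states and actions in which the policy is Lipschitz in a parameter and the expected average reward is concave. They gave an $O(\sqrt T)$ bound for online policy gradient ascent. Their bandit algorithm uses the transition density and the stationary distribution. Its bound is proportional to the reciprocals of uniform lower bounds on the policy density and the state density. They left three problems open: to avoid the dependence on these lower bounds, to deal with the stationary distribution, and to treat nonconcave rewards.

For this model, general tools give $\tilde O(T^{2/3})$. One runs a bandit convex optimization algorithm (Bubeck, Eldan, & Lee, 2021; Bakhtiari, Jamieson, Lattimore, & Ratliff, 2026) on long blocks of time (Arora, Dekel, & Tewari, 2012). There are reasons to suspect that nothing better is possible. The rate $T^{2/3}$ is optimal for bandits with switching costs (Dekel, Ding, Koren, & Peres, 2014) and for convex losses with memory, even quadratic ones (Suggala, Sun, Netrapalli, & Hazan, 2024). The $\tilde O(\sqrt T)$ results of Cassel and Koren (2020) and Sun and Lu (2024) require linear dynamics and smooth, strongly convex costs. Likelihood-ratio gradients (Baxter & Bartlett, 2001) avoid the difficulty when the policy has bounded Fisher information, as a gaussian policy with bounded features does. A Lipschitz policy need not have this property. It fails for uniform exploration noise and for action probabilities that vanish linearly.

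In this letter, we determine the minimax bandit regret of the model and thereby answer the three problems.

- With concavity, the online policy crossing (OPC) algorithm has regret $\tilde O(N^{5/2}\tau\sqrt{\Lambda T})$. It uses no density lower bound and never estimates the transitions or a state distribution.
- The smaller of this bound and the blocking bound is optimal, jointly in $T$, $\tau$, and $\Lambda$, up to logarithms.
- Without concavity, the optimal exponent of $T$ is $\max\{2/3,N/(N+1)\}$. For $N\ge2$, this is smaller than the exponent $(N+1)/(N+2)$ of Lipschitz bandits with or without movement costs (Kleinberg, Slivkins, & Upfal, 2008; Koren, Livni, & Mansour, 2017).

Section 2 defines the problem, and section 3 describes the algorithm. Sections 4 and 5 treat the concave and nonconcave cases. The proofs are in the appendixes.

## 2 Online Markov Decision Process

The environment consists of the following objects, all fixed before play begins:

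- Standard Borel spaces $S$ and $A$ of states and actions, and an initial state distribution.
- Transition kernels $p_t(\cdot|s,a)$ for $t\ge1$.
- Reward functions $r_t(s,a)$ for $t\ge1$.

The agent knows the horizon $T\ge2$ and a policy model $\pi_\theta(\cdot|s)$, where $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^N$. It does not know $p_t$ or $r_t$. As in Ma et al. (2016), an algorithm $\mathcal A$ selects $\theta_t\in\Theta$ at each step, and $a_t$ is drawn from $\pi_{\theta_t}(\cdot|s_t)$. The algorithm observes $s_t$, $a_t$, and the number $r_t(s_t,a_t)$.

Let $R_{\mathcal A}(T)$ be the expected total reward of $\mathcal A$, and let $R_\theta(T)$ be that of always following $\theta$. The regret is

$$L_{\mathcal A}(T)=\sup_{\theta\in\Theta}R_\theta(T)-R_{\mathcal A}(T).$$

Write $P_{\theta,t}(s,\cdot)=\int p_t(\cdot|s,a)\,\pi_\theta(\mathrm da|s)$. If the transitions are constant in time, let $d_{\theta,t}$ be the stationary distribution of $\theta$. Otherwise, let it be the law of $s_t$ when $\theta$ is followed from the start. In both cases $d_{\theta,t}P_{\theta,t}=d_{\theta,t+1}$, which is all that the upper bounds use. The expected average reward is

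$$\rho_t(\theta)=\iint r_t(s,a)\,\pi_\theta(\mathrm da|s)\,d_{\theta,t}(\mathrm ds).$$

We write $\mu(f)=\int f\,\mathrm d\mu$, and $\|\cdot\|_{\rm TV}$ is half the $L_1$ norm. The letters $C$ and $c$ denote positive universal constants.

## 3 Online Policy Crossing Algorithm

The algorithm takes the constants $\tau$ and $\Lambda$ of section 4.1 as input and sets

$$h=\lceil\log_2T\rceil,\quad m=\tau h,\quad \epsilon=\frac1{8m},\quad J=\Big\lceil\frac\Lambda\epsilon\Big\rceil,\quad B=(h+1)m,\quad D=JB,\quad G=D+m.$$

### 3.1 Crossing between Nearby Policies

Suppose that $\omega(s):=1-\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_{\rm TV}\ge1-\epsilon$ for every $s$. A *crossing* from $\theta$ to $\theta'$ takes $B$ steps, divided into $h+1$ *trials* of $m$ steps each.

1. Follow $\theta$. After taking action $a$ in state $s$, label the step *neutral* with probability
$$\frac{1-\epsilon}{\omega(s)}\min\Big\{1,\frac{\pi_{\theta'}(a|s)}{\pi_\theta(a|s)}\Big\}.\tag{3.1}$$
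The densities are taken with respect to $\pi_\theta(\cdot|s)+\pi_{\theta'}(\cdot|s)$.
2. Switch to $\theta'$ at the end of the first trial whose steps are all neutral. If none of the first $h$ trials qualifies, switch at the end of trial $h$.
3. Follow $\theta'$ for the remaining steps, of which there are at least $m$.

The agent thus waits until its recent actions could equally well have come from either policy. The labels adapt the splitting technique of Nummelin (1978), in the retrospective form of Mykland, Tierney, and Yu (1995). The use of reversible moves in a parameter is related to simulated tempering (Marinari & Parisi, 1992).

### 3.2 Algorithm

OPC calls a *base learner* for concave bandits without states, with horizon $n=\lceil T/G\rceil$. In round $k$, the base learner draws $x_k$ from a distribution $\mu_k$ on $\Theta$ and receives one reward. It is constructed in appendix E.

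- Draw independent bits $b_1,\dots,b_T$ with mean $1/(2G)$. Call $t>G$ a *departure time* if $b_t=1$ and $b_{t-G}=\dots=b_{t-1}=0$.
- Draw $x_0\sim\mu_1$ and follow it until the first departure time.
- At the $k$th departure time $t_k$:
  1. Obtain $x_k\sim\mu_k$, and put $z_j=(1-j/J)x_{k-1}+(j/J)x_k$.
  2. For $j=1,\dots,J$, cross from $z_{j-1}$ to $z_j$.
  3. At the *feedback time* $t_k+D$, follow $x_k$ and pass the observed reward to the base learner.
  4. Keep following $x_k$ until the next departure time.

Departures are more than $G$ steps apart, so step 4 lasts at least $m$ steps. Each $t>G$ is a departure time with probability

$$\lambda=\frac1{2G}\Big(1-\frac1{2G}\Big)^G\ge\frac1{4G}.$$

This schedule is the one used by Cassel and Koren (2020) to separate updates. Here it has a second purpose: at any given time, all $D$ stages of a journey are equally likely.

## 4 Regret Analysis with Concavity

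### 4.1 Assumptions

**Assumption 1.** There is an integer $\tau\ge1$ such that, for all $\theta$, $t$, and state distributions $d,d'$,

$$\|(d-d')P_{\theta,t}\cdots P_{\theta,t+\tau-1}\|_{\rm TV}\le\tfrac14\|d-d'\|_{\rm TV}.$$

The usual one-step contraction by $e^{-1/\tau_0}$ (Even-Dar et al., 2009), which is how we read assumption 1 of Ma et al. (2016), implies this with $\tau=\lceil2\tau_0\rceil$. We repeatedly use the following consequence:

> **(M)** If $\theta$ is followed during the $m$ steps before time $t$, from any state distribution, then the law of $s_t$ is within $4^{-h}\le T^{-2}$ of $d_{\theta,t}$ in total variation.

**Assumption 2.** For some norm in which $\Theta$ has diameter at most 1, and for all $s,\theta,\theta'$,

$$\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_{\rm TV}\le\Lambda\|\theta-\theta'\|.$$

We enlarge $\Lambda$ if necessary so that $\Lambda\tau\ge1$. By the choice of $J$, all crossings made by OPC are well defined.

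**Assumption 3.** Every $r_t$ takes values in $[0,1]$.

**Assumption 4.** Every $\rho_t$ is concave on $\Theta$.

These correspond to the four assumptions that Ma et al. (2016) made for *full* feedback. We add none for bandit feedback, and we do not assume differentiability.

### 4.2 Upper Bound

**Theorem 1.** *Under assumptions 1 to 4, OPC satisfies*

$$L_{\mathcal A}(T)\le CN^{5/2}\,\tau\sqrt{\Lambda T}\,\log^{9/2}(NT).$$

*Running its base learner on blocks instead gives regret at most $CN^{5/2}\tau^{1/3}T^{2/3}\log^{7/3}(NT)$.*

The proof has two ingredients, established in appendixes D and E. For the first, consider a crossing from $\theta$ to $\theta'$ that starts at time $t_0$ with state law $d_{\theta,t_0}$. Let $u_{t_0,t}(\theta,\theta')$ be its expected reward at time $t\in[t_0,t_0+B)$.

**Proposition 1.** *Under assumptions 1 and 3,*

$$\big|u_{t_0,t}(\theta,\theta')+u_{t_0,t}(\theta',\theta)-\rho_t(\theta)-\rho_t(\theta')\big|\le4/T.$$

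A single crossing may lose reward. The reverse crossing then gains the same amount at the same time step, whatever the rewards and transitions are. To use this cancellation, we need $(x_{k-1},x_k)$ to be nearly exchangeable. The points may be far apart, but their distributions must change slowly.

**Proposition 2.** *For every $n\ge1$, there is a base learner with the following property. Let at most $n$ concave functions $g_k:\Theta\to[0,1]$ be fixed in advance. Suppose that the reward in round $k$ lies in $[0,1]$ and that its mean, given the learner's history and current draw, is within $1/n$ of $g_k(x_k)$. Then for every $\theta$,*

$$\mathbb E\sum_k\big(g_k(\theta)-\mu_k(g_k)\big)\le\Gamma,\qquad\mathbb E\sum_k\|\mu_{k+1}-\mu_k\|_{\rm TV}\le\Gamma,$$

*where $\Gamma=CN^{5/2}\sqrt n\log^2(2Nn)$.*

For unbiased feedback, the first inequality is known with the better factor $N^{3/2}$ (Bakhtiari et al., 2026). The purpose of proposition 2 is to provide both inequalities together.

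Let $k(t)$ count the departures up to time $t$, with $k(t)=0$ for $t\le0$. Put $\mu_k=\mu_1$ for $k\le0$, and define the delayed distribution $\bar\mu_t=\mu_{k(t-2G)-1}$. In analogy with Even-Dar et al. (2009) and Ma et al. (2016), we split the regret against $\theta$ into three terms:

$$R_\theta(T)-R_{\mathcal A}(T)=\Big(R_\theta(T)-\sum_t\rho_t(\theta)\Big)+\sum_t\big(\rho_t(\theta)-\mathbb E\bar\mu_t(\rho_t)\big)+\Big(\sum_t\mathbb E\bar\mu_t(\rho_t)-R_{\mathcal A}(T)\Big).\tag{4.1}$$

They are bounded in appendixes A, B, and C.

**Lemma 1.** *The first term of equation 4.1 is at most $2\tau$.*

**Lemma 2.** *The second term is at most $CG\Gamma$.*

**Lemma 3.** *The third term is at most $CG\Gamma\log T$.*

We have $G\le19\Lambda\tau^2h^3$. If $G\le T$, then $G\sqrt n\le\sqrt{2GT}$, and the three lemmas give the first bound of theorem 1. If $G>T$, that bound follows from $L_{\mathcal A}(T)\le T\le\sqrt{GT}$.

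The second bound is the blocking argument of Arora et al. (2012). We may assume $m\le T$. Hold each $x_k$ for $H=m+\lceil m^{2/3}T^{1/3}\rceil$ steps, and report the average of the last $H-m$ rewards. By (M), proposition 2 applies with $n=\lceil T/H\rceil$. The regret is at most $2\tau+H\Gamma+mn+H+1$, which gives the claim.

Assumption 2 was used only to keep consecutive policies within $\epsilon$ of each other. If the policy model is merely Hölder continuous with exponent $\alpha>0$, the choice $J=\lceil(\Lambda/\epsilon)^{1/\alpha}\rceil$ therefore still gives regret $\tilde O(\sqrt T)$.

### 4.3 Lower Bound

**Theorem 2.** *Let $\tau\ge40$, $\Lambda\tau\ge20$, and $T\ge\tau$. There are a fixed transition kernel and a policy model on $\Theta=[0,1]$ that satisfy assumptions 1 and 2 and have the following property. For every algorithm, there are rewards in $[0,1]$ such that every $\rho_t$ is affine and*

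$$L_{\mathcal A}(T)\ge\frac{c\,\min\{\tau\sqrt{\Lambda T},\ \tau^{1/3}T^{2/3}\}}{\log^{3/2}T}.$$

*This holds even if the algorithm knows the kernel and may take arbitrary actions.*

The proof is in appendix F, and unused coordinates extend it to every $N$. Theorems 1 and 2 thus determine the minimax regret in each fixed dimension, up to logarithms. The growth rate changes from $T^{2/3}$ to $\sqrt T$ at about $T=\tau^4\Lambda^3$. In the worst case, knowing the transitions saves at most a polylogarithmic factor.

## 5 Regret Analysis without Concavity

We now drop assumption 4. In this section and its proofs, $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide constants depending on $N,\tau,\Lambda$ and powers of $\log T$ depending on $N$.

**Theorem 3.** *Fix $N,\tau\ge1$ and $\Lambda\ge1$. Over all problems that satisfy assumptions 1 to 3, the minimax regret in the protocol of section 2 is*

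$$\tilde\Theta\big(T^{\max\{2/3,\ N/(N+1)\}}\big).$$

The theorem combines the next two lemmas, which are proved in appendixes G and H.

**Lemma 4.** *Let $\bar N=\max\{N,2\}$. Under assumptions 1 to 3, some algorithm has regret $\tilde O(T^{\bar N/(\bar N+1)})$.*

Without concavity, a segment between two good parameters may pass through bad ones. The algorithm therefore makes long moves rarely and intermediate moves by a single crossing. It makes very short moves abruptly, which lets neighboring parameters share observations.

**Lemma 5.** *For $\tau=\Lambda=1$ and known, fixed transitions, one policy model forces regret $\tilde\Omega(T^{2/3})$, and another forces regret $\Omega(T^{N/(N+1)})$.*

Unlike theorem 2, the second part of lemma 5 uses the requirement that actions be drawn from the policy model.

## 6 Conclusion

We determined the minimax bandit regret for online MDPs with a Lipschitz class of mixing policies, with and without concavity. Density lower bounds and knowledge of the dynamics are unnecessary for regret $\tilde O(\sqrt T)$, whereas concavity cannot simply be dropped.

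Two questions remain. The factor $N^{5/2}$ in theorem 1 is not matched by our lower bound. Also, the base learner keeps weights on a net whose size is exponential in $N$, although it does not depend on the state or action space. Any faster or sharper learner with the two properties in proposition 2 could replace it without other changes.

## Appendix A: Proof of Lemma 1

Under the fixed parameter $\theta$, assumption 1 puts the law of $s_t$ within $4^{-\lfloor(t-1)/\tau\rfloor}$ of $d_{\theta,t}$. These distances sum to at most $4\tau/3$, and the rewards lie in $[0,1]$. ∎

## Appendix B: Proof of Lemma 2

We first record three facts, which appendix C also uses.

(i) Given the bits, the feedback times are fixed, and there are at most $n$ of them. The last $m$ steps before $t_k+D$ follow $x_k$. By (M), proposition 2 applies conditionally on the bits, with $g_k=\rho_{t_k+D}$.

(ii) The distribution $\bar\mu_t$ is determined by time $t-2G$. It is therefore independent of $(b_j)_{j>t-2G}$.

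(iii) At most two departures fall in $(t-2G,t]$. Hence both $\mu_{k(t)}$ and $\mu_{k(t)-1}$ are within

$$\Delta_t:=\sum_{j=k(t)-3}^{k(t)-1}\|\mu_{j+1}-\mu_j\|_{\rm TV}$$

of $\bar\mu_t$.

Let $O_t$ indicate that $t$ is a feedback time. By (i),

$$\mathbb E\sum_tO_t\big(\rho_t(\theta)-\mu_{k(t)}(\rho_t)\big)\le\Gamma,\qquad\mathbb E\sum_tO_t\Delta_t\le3\Gamma.$$

At most one feedback time is at most $2G$. For $t>2G$, the variable $O_t$ has mean $\lambda$ and depends only on $b_{t-D-G},\dots,b_{t-D}$. Since $D<G$, facts (ii) and (iii) give

$$\lambda\sum_{t>2G}\big(\rho_t(\theta)-\mathbb E\bar\mu_t(\rho_t)\big)\le4\Gamma+1.$$

The second term of equation 4.1 is thus at most $4G(4\Gamma+1)+2G$. ∎

## Appendix C: Proof of Lemma 3

Fix $t>2G$. Set $I_t=i$ if $t-i$ is a departure time with $0\le i<D$, and set $I_t=*$ if there is no such $i$. Then $\Pr(I_t=i)=\lambda$ for each $i$, and $I_t$ is independent of $\bar\mu_t$ by (ii).

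For $x,y\in\Theta$, let $z_j=(1-j/J)x+(j/J)y$. Writing $i=(j-1)B+l$ with $0\le l<B$, define

$$\Psi(i;x,y)=u_{t-l,t}(z_{j-1},z_j),\qquad\Psi(*;x,y)=\rho_t(y).$$

**Reduction to independent endpoints.** Let $k=k(t)$. Condition on the bits, on $x_0$, and on the base learner's history through the draw of $x_k$. Each crossing of journey $k$ is preceded by $m$ steps of its starting parameter. These steps come after the previous feedback time, so the conditioning does not bias them. The same holds for the $m$ steps before $t$ when $I_t=*$. By (M),

$$\mathbb E\,r_t(s_t,a_t)\ge\mathbb E\,\Psi(I_t;x_{k-1},x_k)-T^{-2}.$$

Given the bits, $\bar\mu_t$ is known before $x_{k-1}$ is drawn. Replace first $x_k$ and then $x_{k-1}$ by an independent draw from $\bar\mu_t$. (If $k=0$, only the first replacement is needed.) Since $0\le\Psi\le1$, fact (iii) gives

$$\mathbb E\,r_t(s_t,a_t)\ge\mathbb E\iint\Psi(I_t;x,y)\,\bar\mu_t(\mathrm dx)\,\bar\mu_t(\mathrm dy)-2\mathbb E\Delta_t-T^{-2}.\tag{C.1}$$

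**Cancellation.** Pair $i=(j-1)B+l$ with $i'=(J-j)B+l$. Then $\Psi(i';y,x)=u_{t-l,t}(z_j,z_{j-1})$, which is the reverse crossing with the same starting time. Proposition 1 and concavity give

$$\sum_{i=0}^{D-1}\big(\Psi(i;x,y)+\Psi(i;y,x)\big)\ge B\sum_{j=1}^J\big(\rho_t(z_{j-1})+\rho_t(z_j)\big)-\frac{4D}T\ge D\big(\rho_t(x)+\rho_t(y)\big)-\frac{4D}T.$$

The measure $\bar\mu_t\otimes\bar\mu_t$ is symmetric and independent of $I_t$. The first term on the right of equation C.1 is therefore at least

$$(1-\lambda D)\,\mathbb E\bar\mu_t(\rho_t)+\lambda D\big(\mathbb E\bar\mu_t(\rho_t)-2/T\big)\ge\mathbb E\bar\mu_t(\rho_t)-2/T.$$

**Summation.** Let $W$ be the largest number of time steps that share one value of $k(t)$. It is a function of the bits, so (i) gives $\mathbb E\sum_t\Delta_t\le3\Gamma\,\mathbb EW$.

A window of $2G$ steps has a departure in its second half with probability $G\lambda\ge1/4$. These events are independent for disjoint windows. Hence $\Pr(W>2Gl)\le T(3/4)^l$, and $\mathbb EW\le CG\log T$. The third term of equation 4.1 is at most $2G+3+6\Gamma\,\mathbb EW$. ∎

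## Appendix D: Proof of Proposition 1

Define the policy

$$\kappa(a|s)=\min\{\pi_\theta(a|s),\pi_{\theta'}(a|s)\}/\omega(s),$$

which is symmetric in $\theta$ and $\theta'$. By equation 3.1, in either direction and at each step before the switch,

$$\Pr(\text{the step is neutral},\ a\in\mathrm da\mid\text{past},s)=(1-\epsilon)\,\kappa(\mathrm da|s).\tag{D.1}$$

In particular, the labels are independent, and each is neutral with probability $1-\epsilon$.

For $1\le i\le h$, let $E_i$ be the event that trial $i$ is the first all-neutral trial. Let $E_0$ be the event that none of these occurs. The probabilities $\Pr(E_i)$ are the same in both directions, and $\Pr(E_0)\le(m\epsilon)^h=8^{-h}$.

On $E_i$, the new parameter is first used at a deterministic time $j_i$. Let $\nu_i$ and $\nu_i'$ be the laws of $s_{j_i}$ given $E_i$ in the forward and reverse crossings. If $j_i\le t$, put

$$V_i(s)=\mathbb E[r_t\mid s_{j_i}=s,\text{ follow }\theta']-\mathbb E[r_t\mid s_{j_i}=s,\text{ follow }\theta].$$

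Otherwise put $V_i=0$.

Couple the forward crossing with a run that draws the same labels but never switches. The two agree until the switch, and the latter has expected reward $\rho_t(\theta)$ at time $t$. Doing the same for the reverse crossing, we obtain

$$u_{t_0,t}(\theta,\theta')-\rho_t(\theta)=\sum_{i=0}^h\Pr(E_i)\,\nu_i(V_i),\qquad u_{t_0,t}(\theta',\theta)-\rho_t(\theta')=-\sum_{i=0}^h\Pr(E_i)\,\nu_i'(V_i).\tag{D.2}$$

Let $i\ge1$. Since the factor $1-\epsilon$ in equation D.1 does not depend on $s$, trial $i$ given $E_i$ is an $m$-step run of $\kappa$ in both directions.

The policy $\kappa$ is within $\epsilon$ of $\pi_\theta$ in every state. Its $\tau$-step laws from any two states are thus within $1/4+2\tau\epsilon\le1/2$ of each other. So $\tau$ steps of $\kappa$ contract total variation by $1/2$, and $\|\nu_i-\nu_i'\|_{\rm TV}\le2^{-h}$.

Adding the two identities in equation D.2 and using $|V_i|\le1$ gives the bound $2\cdot2^{-h}+2\cdot8^{-h}\le4/T$. ∎

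## Appendix E: Proof of Proposition 2

We use exponential weights with optimistic loss estimates, in the spirit of Bubeck et al. (2021) and Lattimore and György (2023). We need the following standard inequality. If $q_1$ is uniform on a finite set $X$, $q_{k+1}\propto q_ke^{-\eta\hat\ell_k}$, and $\eta\hat\ell_k\ge-1$, then for each $x\in X$,

$$\sum_k\big(q_k(\hat\ell_k)-\hat\ell_k(x)\big)\le\frac{\log|X|}\eta+\eta\sum_kq_k(\hat\ell_k^2).\tag{E.1}$$

Put $f_k=1-g_k$, and let $\ell_k$ be one minus the observed reward. We may assume $n\ge N$, since otherwise a constant $\mu_k$ suffices. Passing to the affine hull, we may assume that $\Theta$ has an interior point. By John's theorem, we can choose coordinates in which $\Theta$ contains the Euclidean unit ball and lies in the ball of radius $N$. Set

$$\delta=\frac1{4n},\quad\beta=2N\log\frac{8N^3}{\delta^2},\quad R=8\beta,\quad U=6NR,\quad\eta=\frac{\sqrt{N/n}}{32U}.$$

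Let $X$ be a maximal $\delta$-separated subset of $(1-2\delta)\Theta$, so that $|X|\le(1+2N/\delta)^N$. Let $\xi$ be uniform on the sphere of radius $\delta$. Then $x+\xi\in\Theta$ for $x\in X$, and we put $\bar f(x)=\mathbb Ef(x+\xi)$.

For each $\theta$, some $x\in X$ is within $\delta$ of $(1-2\delta)\theta$. For this point, $x+\xi\in(1-2\delta)\theta+2\delta\Theta$. Hence $\bar f(x)\le f(\theta)+2\delta$ for every convex $f:\Theta\to[0,1]$.

**Step 1: Removing outliers.** This step follows the idea of Dunagan and Vempala (2004). Fix positive weights $q$ on $X$. For nonempty $Y\subseteq X$, let $\bar x_Y$ and $\Sigma_Y$ be the mean and covariance of $x+\xi$, where $x\sim q(\cdot|Y)$. Call $Y$ *round* if

$$(x-\bar x_Y)^\top\Sigma_Y^{-1}(x-\bar x_Y)\le\beta\quad\text{for all }x\in Y.$$

*Every nonempty $Y_0\subseteq X$ has a round subset with at least half its weight.*

To see this, delete violating points one at a time, and track $M_Y=q(Y)\Sigma_Y$. The second moment about a point is smallest at the mean, so deleting $x$ gives

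$$0\prec M_{Y\setminus x}\preceq M_Y-q(x)(x-\bar x_Y)(x-\bar x_Y)^\top.$$

Thus $0<\det M_{Y\setminus x}\le(1-\beta q(x)/q(Y))\det M_Y$. In particular, $q(x)/q(Y)<1/\beta\le1/2$.

Suppose that the weight falls below $q(Y_0)/2$. When this first happens, the weight is at least $q(Y_0)/4$, and $\det M_Y<e^{-\beta/2}\det M_{Y_0}$. But $(\delta^2/N)I\preceq\Sigma_Y\preceq2N^2I$ for every $Y$. The ratio of determinants is therefore at least $(\delta^2/(8N^3))^N=e^{-\beta/2}$, a contradiction.

**Step 2: Exploring a round set.** *For round $Y$, there are a distribution $\nu$ on $\Theta$ and functions $K_x$, $x\in Y$, such that*

$$|K_x|\le U,\qquad\nu(K_x)=1,\qquad\sum_{x\in Y}q(x)K_x\equiv q(Y),\qquad\nu(K_xf)\le\bar f(x)\tag{E.2}$$

*for every convex $f:\Theta\to[0,1]$.*

Put $c_N=2+1/(2N)$, and change coordinates by $y\mapsto\sqrt{c_NR}\,\Sigma_Y^{-1/2}(y-\bar x_Y)$. Let $v$ be the image of $x+\xi$, with $x\sim q(\cdot|Y)$. Then

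$$\mathbb Ev=0,\qquad\mathbb Evv^\top=c_NRI,\qquad|v|^2\le c_NR(2\beta+2N)\le R^2.$$

For $|z|\le1$, the weight $w_v(z)=1+v^\top z/R$ lies in $[0,2]$. It satisfies $\mathbb Ew_v(z)=1$ and $\mathbb E[w_v(z)v]=c_Nz$. So $\Theta$ contains the ball of radius 2 in the new coordinates, and $f$ is Lipschitz on the unit ball.

Let $\mathsf b$ and $\mathsf s$ be the uniform distributions on the unit ball and the unit sphere, and let $\nu=(\mathsf b+\mathsf s)/2$. Define

$$K^v(z)=\begin{cases}2\,(1+2N-|v|^2/R),&|z|<1,\\ 2N\,\big(v^\top z+(v^\top z)^2/R-2\big),&|z|=1,\end{cases}$$

and let $K_x$ be the average of $K^v$ over $\xi$. Direct substitution gives $|K^v|\le U$, $\nu(K^v)=1$, and $\mathbb EK^v(z)=1$. This proves the first three claims.

For the last claim, consider the vector field

$$F(z)=w_v(z)v-2z=w_v(z)(v-z)+(2-w_v(z))(0-z),$$

whose divergence is $|v|^2/R-2N$. The divergence theorem gives

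$$\nu(K^vf)=\mathsf b(f)+\mathsf b(\nabla f^\top F).$$

By convexity, $\nabla f^\top F\le w_vf(v)+(2-w_v)f(0)-2f$ almost everywhere. Since $\mathsf b(w_v)=1$ and $f(0)\le\mathsf b(f)$, we get $\nu(K^vf)\le f(v)$. Averaging over $\xi$ completes the proof of equation E.2.

**Step 3: The learner.** The learner keeps exponential weights $q_k$ on $X$ and works in epochs. Let $q$ be the weights at the start of an epoch.

Apply step 1 repeatedly to the remaining points until their weight is at most $8\eta U\le1/4$. This yields a remainder $X_0$ and round sets $X_1,\dots,X_M$, with $\alpha_j:=q(X_j)\ge4\eta U$ and $M\le\lceil\log_2(4\sqrt n)\rceil$. Step 2 supplies $\nu_j$ and $K_x$ for each $X_j$ with $j\ge1$. These objects stay fixed as long as

$$\max_x|q_k(x)/q(x)-1|\le1/(2U).\tag{E.3}$$

A new epoch starts as soon as this fails.

Let $\psi_j=\sum_{x\in X_j}q_k(x)K_x$ and $Z_k=1-q_k(X_0)$. Equations E.2 and E.3 give

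$$\psi_j\ge\alpha_j/2,\qquad\nu_j(\psi_j)=q_k(X_j)\le3\alpha_j/2,\qquad Z_k\ge1-12\eta U\ge1/2.$$

The learner draws a pair $(j,x_k)$ from the probability measure $\psi_j(z)\nu_j(\mathrm dz)/Z_k$, and $\mu_k$ is the marginal law of $x_k$. It then updates the weights with

$$\hat\ell_k(x)=\ell_k\,\mathbf 1\{x\in X_j\}\,K_x(x_k)/\psi_j(x_k).$$

**Step 4: Regret.** We have $q_k(\hat\ell_k)=\ell_k$ and $|\hat\ell_k|\le2U/\alpha_j\le1/(2\eta)$. Index $j$ is drawn with probability at most $3\alpha_j$, so $\mathbb E[1/\alpha_j]\le3M$. Therefore

$$\mathbb E\,q_k(\hat\ell_k^2)\le\mathbb E[6U^2/\alpha_j]\le18U^2M.$$

By equation E.2, the conditional mean of $\hat\ell_k(x)$ is at most

$$(\bar f_k(x)+U/n)/Z_k\le\bar f_k(x)+24\eta U+2U/n.$$

This also holds on $X_0$, where the estimate is zero. Equation E.1 now bounds the expected regret by

$$\frac{\log|X|}\eta+18\eta U^2Mn+24\eta Un+2U+2\delta n+1\le\Gamma.$$

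**Step 5: Stability.** Put $e_k=\max_x|\log(q_{k+1}(x)/q_k(x))|$. Then $e_k\le4\eta U/\alpha_j$, so $\mathbb Ee_k\le12\eta UM$.

The $e_k$ of a completed epoch sum to at least $\log(1+1/(2U))\ge1/(4U)$. Hence at most $4U\sum_ke_k$ epochs are completed, and each change of epoch moves $\mu_k$ by at most 1. Within an epoch, the bounds $|K_x|\le U$ and $Z_k\ge1/2$ give

$$\|\mu_{k+1}-\mu_k\|_{\rm TV}\le2U\|q_{k+1}-q_k\|_1\le4Ue_k.$$

The expected total movement is thus at most $96\eta U^2Mn\le\Gamma$. ∎

## Appendix F: Proof of Theorem 2

We build an MDP in which the agent controls a position that it can move only slowly unless it pays a penalty. The slope of the reward is hidden by the multiscale random walk of Dekel et al. (2014).

**The MDP.** Put $\gamma=20/\tau\le1/2$ and $Q=\Lambda/\gamma\ge1$. The actions are $\bot$ and the points of $[0,Q+1]$. In every state,

$$\pi_\theta=(1-\gamma)\,\delta_\bot+\gamma\,\mathrm{Unif}[Q\theta,Q\theta+1].$$

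Assumption 2 holds because $\gamma Q=\Lambda$.

A state consists of a position $y\in[0,Q+1]$, a flag $\phi\in\{0,1\}$, and a lock bit. There is also an initial state $\star$, which counts as unlocked with $y=(Q+1)/2$ and $\phi=0$. The transitions are as follows:

- In a locked state, the action is ignored, and the lock opens with probability $\gamma$.
- In an unlocked state, $\bot$ changes nothing.
- In an unlocked state, an action $a\ne\bot$ is a *move*. It sets the position to $a$ and closes the lock. The new flag is 1 if $|a-y|>1$ and the old state is not $\star$. Otherwise the new flag is 0.

Under any $\pi_\theta$, the lock bit flips with probability $\gamma$ at each step. Run two copies independently until their lock bits agree, which takes expected time at most $1/\gamma$. Then give them common randomness. Within four more flips they have made two common moves, and they coincide. The expected coupling time is at most $5/\gamma=\tau/4$, so Markov's inequality gives assumption 1.

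**The rewards.** Let $w=\lfloor\log_2T\rfloor+1$ and $\sigma=1/(12w)$. Let $t^-$ be $t$ with its lowest binary 1 replaced by 0. Set $W_0=0$ and $W_t=W_{t^-}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2)$.

Each $W_t$ is a sum of at most $w$ increments, and each $j$ lies in at most $w$ of the intervals $(t^-,t]$ with $t\le T$ (Dekel et al., 2014, lemma 2). A gaussian tail bound gives $\Pr(\max_t|W_t|>1/4)\le2T^{-5}$.

Let $\tilde W_t$ be $W_t$ clipped to $[-1/4,1/4]$, and let $\chi$ be a uniform random sign. With $Y=y/(Q+1)-1/2$, define

$$r_t=\frac58+\tilde W_t+\chi\zeta Y-\frac\phi4,\qquad\zeta=\frac{\min\{\sqrt{Q/(\gamma T)},\ (\gamma T)^{-1/3}\}}{200\,w^{3/2}}.$$

These rewards lie in $[0,1]$. In stationarity under $\theta$, we have $\phi=0$ and $\mathbb EY=\frac Q{Q+1}(\theta-\frac12)$. Hence $\rho_t$ is affine.

The policy $\theta=(1+\chi)/2$ never raises the flag and spends at most $1/\gamma\le T/20$ steps at $\star$ in expectation. Away from $\star$, the mean of $\chi Y$ is at least $1/4$. Let $Y_t$ and $\phi_t$ be the agent's values at time $t$, and put $\bar Y=\frac1T\sum_tY_t$ and $\Phi=\sum_t\phi_t$. The regret, averaged over $\chi$ and $W$, is then at least $\mathbb E\,\Xi$, where

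$$\Xi=\zeta T\big(\tfrac15-\chi\bar Y\big)+\Phi/4.$$

We analyze the game with $W_t$ in place of $\tilde W_t$, extending the algorithm arbitrarily to rewards outside $[0,1]$. Since $|\Xi|\le T$, this changes $\mathbb E\,\Xi$ by at most $4T^{-4}$.

**Movement.** Put $Y_0=0$ and $V=\sum_t|Y_t-Y_{t-1}|$. The first move contributes at most 1. Each later move follows an opening of the lock, so there are at most $\gamma T$ such moves in expectation. Those that set the flag to 0 contribute at most $1/Q$ each.

Every move that sets the flag to 1, except possibly the last, is followed by an opening from a flagged state. There are at most $\gamma\,\mathbb E\Phi$ such openings in expectation. Hence

$$\mathbb EV\le2+\gamma T/Q+\gamma\,\mathbb E\Phi.\tag{F.1}$$

**Information.** Let $\mathbb P_\pm$ be the law of all states, actions, and observed rewards given $\chi=\pm1$. Let $o_t=r_t(s_t,a_t)+\phi_t/4$ and $o_0=5/8$. Given the past, $s_t$, and $a_t$, the difference $o_t-o_{t^-}$ is gaussian with mean $\chi\zeta(Y_t-Y_{t^-})$ and variance $\sigma^2$. The conditional laws of the states and actions do not depend on $\chi$. By the chain rule and $|Y_t-Y_{t^-}|\le1$,

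$$\mathrm{KL}(\mathbb P_\pm\|\mathbb P_\mp)=\frac{2\zeta^2}{\sigma^2}\,\mathbb E_\pm\sum_t(Y_t-Y_{t^-})^2\le\frac{2\zeta^2w}{\sigma^2}\,\mathbb E_\pm V.$$

Averaging Pinsker's inequality over the two signs gives

$$\|\mathbb P_+-\mathbb P_-\|_{\rm TV}^2\le144\,w^3\zeta^2\,\mathbb EV.\tag{F.2}$$

**The two cases.** If $\mathbb E\Phi\ge2\zeta T$, then $\mathbb E\,\Xi\ge\zeta T/5$, because $|\bar Y|\le1/2$.

Otherwise, equations F.1 and F.2 bound the squared distance by $144\cdot5/200^2<1/25$. Then $\mathbb E[\chi\bar Y]=(\mathbb E_+\bar Y-\mathbb E_-\bar Y)/2\le1/10$, and $\mathbb E\,\Xi\ge\zeta T/10$.

For $T\ge40$, the clipping error is below $\zeta T/20$. Some realization of the rewards therefore has regret at least $\zeta T/20$, which is the stated bound. ∎

In the protocol of section 2, the same bound holds under one-step contraction. Delete the lock, and let a move that would set the flag to 1 do so only with probability $1/2$. Every $P_\theta$ then contracts by $1-\gamma/2\le e^{-10/\tau}$. Moves occur with probability $\gamma$ per step whatever the agent selects, so equation F.1 becomes $\mathbb EV\le3+\gamma T/Q+2\gamma\,\mathbb E\Phi$. The rest of the proof applies, since $144\cdot8/200^2<1/25$.

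## Appendix G: Proof of Lemma 4

Put $\delta=T^{-1/(\bar N+1)}$, so that the goal is regret $\tilde O(T\delta)$. We may take $T$ large enough that $\sqrt\delta\le\epsilon/(4\Lambda)$. Distances are in the norm of assumption 2. Coupling actions for $m$ steps and using (M), we have, for $t>m$,

$$\|d_{y,t}-d_{z,t}\|_{\rm TV}\le m\Lambda\|y-z\|+T^{-2}.\tag{G.1}$$

Let $X$ be a maximal $\delta$-separated subset of $\Theta$, so that $|X|\le(3/\delta)^N$. By equation G.1 and lemma 1, it suffices to compete with $\max_{x\in X}\sum_t\rho_t(x)$.

Using coarser nets, partition $X$ into at most $(3/\sqrt\delta)^N$ *clusters*, each within $\sqrt\delta$ of a center in $X$. Group the clusters into $\tilde O(1)$ *regions* of diameter at most $\epsilon/\Lambda$.

**The algorithm.** Let $G_0=B+m+1$ and $K=\lceil1/\delta\rceil$. Divide time into batches of $(K+2)G_0$ steps. The algorithm keeps exponential weights $q$ on $X$, with $\eta=1/(T\delta)$, and updates them only between batches.

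In a batch, it draws a region $Z$ with probability $q(Z)$ and then a parameter from $q(\cdot|Z)$. It follows this parameter for a number of steps that is uniform on $\{G_0,\dots,2G_0-1\}$. It then plays $K$ rounds of the following form and keeps the final parameter until the batch ends.

1. Draw $y\sim q(\cdot|Z)$, and cross to it from the current parameter.
2. Let $Y$ be the cluster of $y$. Draw $z\sim q(\cdot|Y)$, switch to it at once, and follow it for $m+1$ steps.
3. Let $t$ be the last of these steps, and let $\Pi_x=\prod_{j=t-m}^t\pi_x(a_j|s_j)$, with densities taken with respect to $\sum_{x\in X}\pi_x(\cdot|s_j)$. Form
$$\hat\ell(x)=\frac{\mathbf 1\{x\in Y\}\,\Pi_x\,(1-r_t(s_t,a_t))}{\sum_{x'\in Y}q(x')\Pi_{x'}}.$$

The loss estimate for the batch is $\hat L=G_0\sum_{k=1}^K\hat\ell_k$. Step 3 is an Exp4-type estimator (Auer, Cesa-Bianchi, Freund, & Schapire, 2002). Bounding its variance through the overlap of the policies follows McMahan and Streeter (2009); see also Eldowa, Cesa-Bianchi, Metelli, and Restelli (2024). Below, all expectations are conditional on the earlier batches.

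**Reward earned.** Given $Z$ and the waiting time, every parameter used has law $q(\cdot|Z)$, and the two endpoints of every switch are exchangeable. By (M) and proposition 1, the expected reward at a time $t$ in step 1 is at least $\sum_xq(x|Z)\rho_t(x)-3/T$.

For the abrupt switch at time $j$ in step 2, the coupling behind equation D.2 applies with a single, deterministic switching time. The forward and reverse deviations add up to $(d_{y,j}-d_{z,j})(V)$, where $|V|\le(m+1)\Lambda\|y-z\|$. Since $\|y-z\|\le2\sqrt\delta$, equation G.1 shows that this is $\tilde O(\delta)$.

Only $2G_0$ steps lie outside the rounds. Averaging over $Z$, the batch therefore earns at least $\sum_tq(\rho_t)-\tilde O(1)$, where $t$ ranges over the batch.

**Mean of the estimate.** Condition on everything before $z$ is drawn. Let $\mathbb P_x$ be the law of the next $m+1$ state-action pairs under $x$. The observed pairs have law $\bar{\mathbb P}=\sum_xq(x|Y)\mathbb P_x$. The transition kernels cancel in likelihood ratios, so

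$$\hat\ell(x)=\frac{\mathbf 1\{x\in Y\}}{q(Y)}\,(1-r_t)\,\frac{\mathrm d\mathbb P_x}{\mathrm d\bar{\mathbb P}}.\tag{G.2}$$

Cluster $Y$ is drawn with probability $q(Y)$. By (M), the mean of $\hat\ell(x)$ given the waiting time is within $T^{-2}$ of $1-\rho_t(x)$. The feedback times cover all but $2G_0$ steps of the batch, each with probability $1/G_0$. Hence

$$\Big|\mathbb E\hat L(x)-\sum_t(1-\rho_t(x))\Big|=\tilde O(1).$$

**Second moment.** Given $Z$ and the earlier rounds, equation G.2 shows that $\hat\ell_k(x)$ has mean at most $\mathbf 1\{x\in Z\}/q(Z)$. For $k\ne k'$, it follows that $\mathbb E\,q(\hat\ell_k\hat\ell_{k'})\le\mathbb E[1/q(Z)]$, which is the number of regions.

For $k=k'$, we have $q(\hat\ell)\le1$ and therefore $q(\hat\ell^2)\le\max_x\hat\ell(x)$. By equation G.2, the conditional mean of this maximum is at most $q(Y)^{-1}\int\max_{x\in Y}\mathrm d\mathbb P_x$.

Join the center of $Y$ to each point of $Y$ by a segment. Subdivide the segments into pieces of length at most $\delta$, and round the endpoints to $X$. This shows that $Y$ is contained in a tree whose edges have length at most $3\delta$ and whose vertices are points of $X$ within $2\sqrt\delta$ of the center. There are at most $(6/\sqrt\delta)^N$ such points.

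A maximum over a tree is at most the value at the root plus the sum of the positive increments along all edges. Each increment integrates to a total variation distance, which is at most $3(m+1)\Lambda\delta$. Thus

$$\int\max_{x\in Y}\mathrm d\mathbb P_x\le1+3(m+1)\Lambda\delta\,(6/\sqrt\delta)^N.$$

Summing over clusters gives $\mathbb E\,q(\hat\ell^2)=\tilde O(\delta^{-N/2}+\delta^{1-N})=\tilde O(\delta^{1-\bar N})$. Consequently,

$$\mathbb E\,q(\hat L^2)=\tilde O(K^2+K\delta^{1-\bar N})=\tilde O(\delta^{-\bar N}).$$

There are at most $T\delta$ complete batches, and an incomplete one has length $\tilde O(1/\delta)=\tilde O(T\delta)$. Since $\hat L\ge0$, equation E.1 bounds the regret by

$$\tilde O\big(T\delta+1/\eta+\eta T\delta^{1-\bar N}\big)=\tilde O(T\delta).\qquad∎$$

## Appendix H: Proof of Lemma 5

In both examples, $\Theta=[0,1]^N$ with the maximum norm, and assumption 1 holds with $\tau=1$.

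For the first, let $S=A=\{0,1\}$ and $s_{t+1}=a_t$. Let $\pi_\theta$ choose action 1 with probability $\theta^{(1)}$. Given losses $\ell_t:A\to[0,1]$, set

$$r_t(s,a)=1-\tfrac12\big(\ell_t(a)+\mathbf 1\{a\ne s\}\big).$$

Both constant actions belong to the policy class. Up to an additive constant, the regret is thus at least half the regret in a two-armed bandit problem with unit switching costs. For every algorithm, some loss sequence makes the latter $\tilde\Omega(T^{2/3})$ (Dekel et al., 2014, theorem 1).

For the second, use a single state. Let $n=\lceil(2T)^{1/(N+1)}\rceil$, and divide $\Theta$ into $n^N$ equal cubes. If $\theta$ lies in cube $i$, then $\pi_\theta$ plays action $i$ with probability equal to the distance from $\theta$ to the boundary of that cube. Otherwise it plays a default action 0. Assumption 2 holds with $\Lambda=1$. The reward is always $\mathbf 1\{a=i^*\}$, where $i^*$ is a uniformly chosen cube. The best policy earns $T/(2n)$.

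Until it first plays $i^*$, an algorithm behaves as it would with zero rewards. With zero rewards, it plays at most $T/(2n)$ nondefault actions in expectation. It therefore ever plays $i^*$ with probability at most $T/(2n^{N+1})\le1/4$. From that time on, it earns at most $1+T/(2n)$ in expectation. For some $i^*$, the regret is at least $3T/(8n)-1/4=\Omega(T^{N/(N+1)})$. ∎

## References

Abbasi-Yadkori, Y., Bartlett, P., Kanade, V., Seldin, Y., & Szepesvári, C. (2013). Online learning in Markov decision processes with adversarially chosen transition probability distributions. In *Advances in neural information processing systems, 26*.

Arora, R., Dekel, O., & Tewari, A. (2012). Online bandit learning against an adaptive adversary: From regret to policy regret. In *Proceedings of the 29th International Conference on Machine Learning*.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing, 32*(1), 48–77.

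Bakhtiari, A., Jamieson, K., Lattimore, T., & Ratliff, L. (2026). *Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret*. arXiv:2611.33531.

Baxter, J., & Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research, 15*, 319–350.

Bubeck, S., Eldan, R., & Lee, Y. T. (2021). Kernel-based methods for bandit convex optimization. *Journal of the ACM, 68*(4).

Cassel, A., & Koren, T. (2020). Bandit linear control. In *Advances in neural information processing systems, 33*.

Dekel, O., Ding, J., Koren, T., & Peres, Y. (2014). Bandits with switching costs: $T^{2/3}$ regret. In *Proceedings of the 46th ACM Symposium on Theory of Computing*. Numbering as in arXiv:1310.2997.

Dunagan, J., & Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences, 68*(2), 335–373.

Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., & Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. *Journal of Machine Learning Research, 25*.

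Even-Dar, E., Kakade, S. M., & Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research, 34*(3), 726–736.

Kleinberg, R., Slivkins, A., & Upfal, E. (2008). Multi-armed bandits in metric spaces. In *Proceedings of the 40th ACM Symposium on Theory of Computing*.

Koren, T., Livni, R., & Mansour, Y. (2017). Multi-armed bandits with metric movement costs. In *Advances in neural information processing systems, 30*.

Lattimore, T., & György, A. (2023). A second-order method for stochastic bandit convex optimisation. In *Proceedings of the 36th Conference on Learning Theory* (pp. 2067–2094).

Li, M., & Tsuchiya, T. (2026). *Minimax optimal regret bound for adversarial MDPs with unknown transitions*. arXiv:2611.36511.

Ma, Y., Zhao, T., Hatano, K., & Sugiyama, M. (2016). An online policy gradient algorithm for Markov decision processes with continuous states and actions. *Neural Computation, 28*, 563–593.

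Marinari, E., & Parisi, G. (1992). Simulated tempering: A new Monte Carlo scheme. *Europhysics Letters, 19*(6), 451–458.

McMahan, H. B., & Streeter, M. (2009). Tighter bounds for multi-armed bandits with expert advice. In *Proceedings of the 22nd Conference on Learning Theory*.

Mykland, P., Tierney, L., & Yu, B. (1995). Regeneration in Markov chain samplers. *Journal of the American Statistical Association, 90*, 233–241.

Neu, G., György, A., Szepesvári, C., & Antos, A. (2014). Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control, 59*(3), 676–691.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 43*, 309–318.

Suggala, A., Sun, Y. J., Netrapalli, P., & Hazan, E. (2024). Second order methods for bandit optimization and control. In *Proceedings of the 37th Conference on Learning Theory*.

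Sun, Y. J., & Lu, Z. (2024). *Tight rates for bandit control beyond quadratics*. arXiv:2410.00993.
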